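# Large Pareto Fronts Can Favor the GSEMO: Lower Bounds for Mutation-Based Popular MOEAs

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhang, Zheng, and Doerr (NeurIPS 2025) showed that four popular multi-objective evolutionary algorithms (MOEAs) approximate the exponentially large Pareto front of LARGEFRONT in $O(n^2\log n)$ evaluations, whereas the simple GSEMO needs exponential time. They suggested that this advantage extends to other problems with large fronts. We show that it can be reversed.

We construct a bi-objective problem in which every search point is Pareto optimal and the front consists of exponentially many points on a line. The GSEMO finds an additive $\varepsilon$-approximation in $O(n^2)$ evaluations with probability $1-O(1/n)$, and in expected polynomial time. With uniform parent selection, bit-wise mutation, and no crossover, the NSGA-II, NSGA-III, SMS-EMOA, and SPEA2, using the survival selections analyzed by Li et al., need $2^{\Omega(n)}$ evaluations with probability $1-2^{-\Omega(n)}$. This holds for every population size $N\ge4$, where the NSGA-III has at most $N$ reference points. Restarts and a passive archive do not help.

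In the same setting and for $N\le 2^{\sqrt n}$, we also show that the $O(Nn\log n)$ bound on LARGEFRONT is tight for the SMS-EMOA, the SPEA2, and the NSGA-II with consistently sorted ties.

## 1 Introduction

The runtime analysis of MOEAs began with algorithms such as the GSEMO, which keep one solution for each non-dominated objective vector found [LTZ04, Gie03]. It now covers the NSGA-II [DPAM02], NSGA-III [DJ14], SMS-EMOA [BNE07], and SPEA2 [ZLT01]. These algorithms have a fixed population size and use a diversity criterion to choose among incomparable solutions. Many guarantees for them follow one pattern: a large enough population loses no non-dominated objective vector, so the arguments for the GSEMO carry over [ZD23, WD24].

Li, Zhang, Zheng, and Doerr [LZZD25] proved that the diversity criteria can achieve much more. On the benchmark $\mathrm{LF}'_\varepsilon$, where the GSEMO needs exponential time [HN09], the NSGA-II with current crowding distance and the other three algorithms find an additive $\varepsilon$-approximation in $O(Nn\log n)$ expected evaluations. It suffices that the population size $N$ is above a threshold linear in $n$. Li et al. suggest a similar advantage on other large fronts and ask for an analysis of more general classes.

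The known negative results are compatible with such an extension, because they restrict the population size or give only polynomial gaps. Horoba and Neumann [HN08, HN09] gave problems with small fronts on which $\varepsilon$-dominance, or a density estimator with a small population, discards a path that the GSEMO follows. Exponential lower bounds are known for the NSGA-II with $N=n+1$ on ONEMINMAX [ZD23] and for the SPEA2 with constant population size [DOS26]. For three or more objectives, the NSGA-II has difficulties in covering [ZD24] and in approximating [TZD27a] the front when $N$ is at most a constant multiple of the front size. Opris [Opr26] proved a speed-up of the GSEMO over the bi-objective NSGA-II, which is $\Omega(\sqrt n/\log n)$ on a front of size $\sqrt n$.

**Our contributions:** We construct a benchmark DUSTYFRONT that shares two main features with $\mathrm{LF}'_\varepsilon$: all search points are Pareto optimal, and the front has exponential size. Dominance therefore decides nothing, and survival in the popular MOEAs depends on their diversity criteria alone. All our lower bounds assume uniform parent selection, bit-wise mutation, and no crossover.

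- The GSEMO finds an additive $\varepsilon$-approximation in $O(n^2)$ evaluations with probability $1-O(1/n)$, and in expected polynomial time (Theorem 5).
- For every $N\ge4$, the four popular MOEAs, as specified in Section 4, need $2^{\Omega(n)}$ evaluations even for an additive $(n-1)\varepsilon$-approximation (Theorems 12, 14, 16, and 18). Any single point is an $n\varepsilon$-approximation. The exponent has the best possible order, since $2^{O(n)}$ random samples cover the search space with high probability.
- On $\mathrm{LF}'_\varepsilon$ itself, the SMS-EMOA, the SPEA2, and the NSGA-II with consistently sorted ties need $\Omega(Nn\log n)$ expected evaluations for all $4\le N\le2^{\sqrt n}$ (Theorem 21).

Hiding a path below the resolution of a diversity mechanism is the idea of Horoba and Neumann. The new step is to defeat all population sizes with one function while keeping the GSEMO fast.

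We give distinct objective vectors to exponentially many points in an $O(1/n)$ fraction of the search space, which we call dust. Following the path takes $\Omega(n)$ generations, even for exponentially large populations. In that time the dust typically enlarges the population of the GSEMO by only a constant factor. A population of fixed size $N$, however, collects dust in proportion to $N$. It fills up before it reaches the end of the path, and its diversity criterion then removes the path. The NSGA-III fails for a simpler reason, explained in Section 4.2.

Section 2 defines the benchmarks and analyzes the GSEMO. Section 3 proves a general lower bound, and Section 4 treats the four algorithms. Section 5 returns to $\mathrm{LF}'_\varepsilon$, and Section 6 concludes.

## 2 Preliminaries

Throughout, $n$ is sufficiently large and $[a..b]=\{a,\dots,b\}$. Populations are multisets, and runtime is counted in fitness evaluations. Bit-wise mutation flips each bit independently with probability $1/n$. It flips exactly a given set of $j\ge1$ bits with probability at least $1/(en^j)$.

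We use the additive drift theorem [HY01] and the following form of the Chernoff bound.

**(C)** If each of $M$ successive trials succeeds with probability at least $p$ given the past, then fewer than $Mp/2$ succeed with probability at most $e^{-Mp/8}$.

When the bound $p$ is valid only up to some stopping time, we apply (C) by counting all later trials as successes.

### 2.1 Additive $\varepsilon$-Approximation

We maximize $f=(f_1,f_2):\{0,1\}^n\to\mathbb R^2$. A point $x$ *weakly dominates* $y$ if $f_i(x)\ge f_i(y)$ for $i=1,2$. It *dominates* $y$ if also $f(x)\ne f(y)$. Points that are not dominated are *Pareto optimal*, and their objective vectors form the *Pareto front*.

**Definition 1** ([LTDZ02]). A set $P$ is an *additive $\varepsilon$-approximation* of $f$ if for every $y\in\{0,1\}^n$ some $x\in P$ satisfies $f_i(x)+\varepsilon\ge f_i(y)$ for $i=1,2$.

### 2.2 The LargeFront and DustyFront Benchmarks

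Let $|y|_1$ and $|y|_0$ count the ones and zeros of a bit string $y$. Let $\mathrm{BV}(y)$ be the integer with binary representation $y$.

**Definition 2** ([HN09]). For even $n$, split $x$ into halves $x'$ and $x''$. If $\min\{|x'|_1,|x'|_0\}\ge\sqrt n$, then
$$\mathrm{LF}'_\varepsilon(x)=\varepsilon\cdot\big(2|x'|_1+2^{-n/2}\mathrm{BV}(x''),\ 2|x'|_0+2^{-n/2}\mathrm{BV}(\overline{x''})\big).$$
Otherwise $\mathrm{LF}'_\varepsilon(x)=\varepsilon\cdot(2|x'|_1,2|x'|_0)$.

All search points are Pareto optimal for $\mathrm{LF}'_\varepsilon$, and every additive $\varepsilon$-approximation contains a point with $|x'|_0=0$ [HN09].

For the new benchmark, let $m=2^\ell$ be the power of two with $n/4<m\le n/2$, and let $h=n-m-3\ell\ge n/3$. Write $x=(u,y,z)$ with parts of lengths $h$, $m$, and $3\ell$. The *level* of $x$ is $k(x)=|u|_1$. We call $x$ *low* if $k(x)\le0.7h$.

Index the bits of $y$ by $[0..m-1]$. As in the Hamming code, the *syndrome* $\sigma(y)\in[0..m-1]$ is the bit-wise XOR of all indices $i$ with $y_i=1$. Flipping bit $i$ changes it to $\sigma(y)\oplus i$. Put
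$$B=2^{50},\qquad B^*=B\cdot2^{\lceil\log_2\ell\rceil},\qquad W=2^{m+2},\qquad \rho=n2^{-n}.$$
Then $B\ell\le B^*<2B\ell\le m/4$ and $\rho W<1/4$.

**Definition 3.** The *value* $g(x)$ is given by the first applicable line of the following table.

| Type | Condition | $g(x)$ |
|---|---|---|
| target | $k(x)>0.9h$ | $nW$ |
| ladder | $k(x)>0.7h$ or $\sigma(y)\ge 3m/4$ | $(n-k(x))2^{-n}$ |
| plain | $\sigma(y)\ge m/2$ | $\sigma(y)$ |
| slow dust | $z\ne0^{3\ell}$ and $\sigma(y)<B$ | $m+2\mathrm{BV}(y)$ |
| fast dust | $z=0^{3\ell}$ and $\sigma(y)<B^*$ | $m+2\mathrm{BV}(y)+1$ |
| zero | otherwise | $0$ |

The DUSTYFRONT benchmark is $\mathrm{DF}_\varepsilon(x)=\frac{\varepsilon}{W}\,\big(g(x),\ nW-g(x)\big)$.

Points of the last four types are *ground points*. They are low, and their values are integers in $[0,W)$. Ladder values lie in $(0,\rho]$ and decrease as the level grows. A dust value determines both the kind of dust and the part $y$. At most $h+m/4+3\le n$ values are not dust values.

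From a low point, each syndrome can be reached by flipping one bit of $y$. Since $(m/4)/(en)\ge 1/50$, we obtain the following fact.

**(F)** The offspring of a low point is a zero point with probability at least $1/50$. The same holds for plain points and for ladder points.

**Lemma 4.** *Every search point is Pareto optimal for $\mathrm{DF}_\varepsilon$, and the front has size $2^{\Omega(n)}$. A set is an additive $\varepsilon$-approximation if and only if it contains a target and a non-target. A set without a target is not an additive $(n-1)\varepsilon$-approximation.*

*Proof.* The objectives sum to $n\varepsilon$, and there are $B2^m/m$ slow dust values. A point $x$ approximates $\tilde x$ within $\varepsilon$ exactly if $|g(x)-g(\tilde x)|\le W$. The first objective is $n\varepsilon$ for targets and less than $\varepsilon$ for all other points. ∎

### 2.3 The GSEMO on DustyFront

The GSEMO starts with one uniformly random point. In each iteration it applies bit-wise mutation to a uniformly chosen member of its population. Unless the offspring is dominated, it is added, and all older members that it weakly dominates are removed. On $\mathrm{DF}_\varepsilon$, the population thus holds exactly one point for each value seen so far.

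**Theorem 5.** *The GSEMO finds an additive $\varepsilon$-approximation of $\mathrm{DF}_\varepsilon$ within $O(n^2)$ evaluations with probability $1-O(1/n)$. Its expected runtime is $n^{O(1)}$.*

*Proof.* The initial point is a target with probability $e^{-\Omega(n)}$. In that case, each offspring replaces its parent until a non-target appears. Meanwhile the level $k$ has drift $(h-2k)/n\le-1/4$, so this takes at most $4n$ expected iterations. Assume from now on that the initial point is not a target. By Lemma 4, it suffices to find one.

*Progress.* Let $K=\lfloor0.9h\rfloor+1$. After $t$ iterations, let $d_t=0$ if a target has been found. Otherwise let $d_t$ be $K$ minus the highest level of a ladder point in the population, or $K+1$ if there is none. Then $d_0\le n$, and $d_t$ never increases.

While $d_t>0$, some member of the population decreases $d_t$ with probability at least $\gamma:=1/100$ when it is mutated. If there is no ladder point, this follows from (F). Otherwise it suffices to flip exactly one zero in the part $u$ of the highest ladder point, which has probability at least $0.1h/(en)\ge\gamma$.

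*Population size.* Let $I$ be the set of positions of $y$ flipped by a mutation, and let $\sigma(I)$ be their XOR. For every $s$,
$$\Pr[I\ne\emptyset,\ \sigma(I)=s]\le\sum_i\Pr[i\in I,\ \sigma(I)=s]=\frac1{n-1}\sum_i\Pr[i\notin I,\ \sigma(I)=s\oplus i]\le\frac1{n-1}.\tag{1}$$
Let $Y_t(\beta)$ count the distinct parts $y$ with $\sigma(y)<\beta$ among the points evaluated so far. By (1), it grows by one with probability at most $\beta/(n-1)$ per iteration. The population size is at most $M_t:=n+2Y_t(B^*)$.

*Expected runtime.* Let $q=2B^*/(n-1)$ and $\eta=3q/\gamma\le1$, and put $\Phi_t=M_t(1+\eta)^{d_t}$. If $d_t\ge1$, then
$$\Phi_{t+1}\le(1+\eta)^{d_t-1}\big((1+\eta)M_{t+1}-\eta M_t\mathbf 1[d_{t+1}<d_t]\big).$$
The expected increase of $M_t$ is at most $q$, and $d_t$ decreases with probability at least $\gamma/M_t$. So the expected change of $\Phi_t$ is at most
$$(1+\eta)^{d_t-1}\big((1+\eta)q-\eta\gamma\big)\le-q.$$
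By additive drift, the expected number of iterations is at most $(n+2)e^{\eta n}/q$. This is $n^{O(1)}$ because $\eta n=O(\log n)$.

*High-probability bound.* First consider the function obtained from $\mathrm{DF}_\varepsilon$ by treating every $z$ as nonzero. The progress estimate still holds, and the population size is at most $n+2Y_t(B)$. Let $J=20B/\gamma$, a constant, and let $t_j=2^jn^2$.

By a Chernoff bound, with probability $1-e^{-\Omega(n)}$ we have $Y_{t_j}(B)\le2^{j+1}Bn$ for all $j\in[1..J]$. The population size up to time $t_j$ is then at most $5B2^jn$. Apply (C) to the $2^{j-1}n^2$ iterations between $t_{j-1}$ and $t_j$. With probability $1-e^{-\Omega(n)}$, they decrease $d_t$ at least $\gamma n/(20B)$ times or bring it to zero. Hence, with probability $1-e^{-\Omega(n)}$, a target is found by time $t_J=O(n^2)$.

In this modified run, no decision depends on $z$. The part $z$ of each evaluated point is the initial one XOR an independent string, so it is uniformly distributed. The probability of seeing $z=0^{3\ell}$ by time $t_J$ is therefore at most $(t_J+1)/m^3=O(1/n)$. Outside this event, the run coincides up to time $t_J$ with the run on $\mathrm{DF}_\varepsilon$ that uses the same random choices. ∎

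## 3 General Lower Bound Theorem

We use the mutation-only case of the framework of [LZZD25].

> **Algorithm 1** (population size $N\ge4$, offspring number $1\le\lambda\le N$)
>
> Let $P_0$ consist of $N$ independent, uniformly random points. In iteration $t=0,1,2,\dots$:
>
> 1. Create a population $Q_t$ of $\lambda$ independent offspring, each by bit-wise mutation of a uniformly chosen member of $P_t$.
> 2. Let the survival selection choose $N$ members of $R_t=P_t\cup Q_t$ as $P_{t+1}$.

A population is *anchored* if it contains no target, contains a zero point, and contains a point of value at least $1$. The ladder points of smallest level in $R_t$ are its *bottom points*. Its other ladder points are its *upper points*. The values of upper points lie strictly between $0$ and the bottom value.

**Definition 6** (Property $\mathcal B$). A survival selection has *Property $\mathcal B$* if the following hold on $\mathrm{DF}_\varepsilon$ as long as no target has been evaluated.

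- **(B1)** The smallest and the largest value of $R_t$ occur in $P_{t+1}$.
- **(B2)** If $R_t$ is anchored and some ladder point survives, then a bottom point survives.
- **(B3)** If $R_t$ is anchored and some ground value of $R_t$ is missing from $P_{t+1}$, then no upper point survives and $P_{t+1}$ has at least $N/8$ distinct ground values.

We say that an algorithm *fails on $\mathrm{DF}_\varepsilon$* if, with probability at least $1-2^{-2cn}$, none of the first $2^{cn}$ evaluated points is a target. Here $c>0$ is an absolute constant. In particular, it does not depend on $N$ or $\lambda$.

By Lemma 4, the set of all these points is then not an additive $(n-1)\varepsilon$-approximation. A passive archive, meaning one that supplies no parents, is thus of no use. By a union bound, restarts with arbitrary population sizes $N\ge4$ and total budget $2^{cn}$ succeed with probability at most $2^{-cn}$.

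**Theorem 7.** *For all $N\ge4$ and $1\le\lambda\le N$, Algorithm 1 with a survival selection having Property $\mathcal B$ fails on $\mathrm{DF}_\varepsilon$.*

It suffices to prove a probability bound of $1-2^{-\Omega(n)}$ for some $c>0$, since $c$ can be decreased afterwards. Let $T=\lfloor2^{cn}\rfloor$ for a sufficiently small constant $c\le1/40$. If $N>T$, the first $T$ evaluated points are uniformly random, and each is a target with probability at most $e^{-0.32h}$. We therefore assume $N\le T$, here and in Section 4.2.

Put
$$\kappa=\frac1{2000},\qquad w=\Big\lceil\frac{\kappa nN}{\lambda}\Big\rceil,\qquad t_0=\begin{cases}0&\text{if }N>n^5,\\ w&\text{otherwise.}\end{cases}$$
Any $w$ iterations create between $\kappa nN$ and $2\kappa nN$ offspring. The first lemma limits the speed of climbing and describes the start of a run. Its first part is a potential-function version of the family-tree argument [Wit06].

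**Lemma 8.** *If the survival selection satisfies (B1), then with probability $1-2^{-\Omega(n)}$ all of the following hold.*

- **(E1)** *For every $t\le T$, no level in $Q_t,\dots,Q_{t+2w-1}$ exceeds the highest level in $P_t$ by more than $0.1h$.*
- **(E2)** *All members of $R_0,\dots,R_{2w-1}$ are low.*
- **(E3)** *$P_{t_0}$ is anchored.*
- **(E4)** *If $N>n^5$, then $P_0$ has at least $N/n^4$ distinct fast dust values.*

*Proof.* (E1) Fix $P_t$, and let $L$ be its highest level. Let $Z_s$ be the sum of $e^{k(x)-L}$ over the multiset $P_t\cup Q_t\cup\dots\cup Q_{s-1}$, which contains $P_s$. A mutation multiplies $e^{k(x)}$ by at most $(1+(e-1)/n)^n\le6$ in expectation. Hence $E[Z_{s+1}]\le(1+6\lambda/N)E[Z_s]$, and so $E[Z_{t+2w}]\le Ne^{24\kappa n}$.

By Markov's inequality, the claim for this $t$ fails with probability at most $Ne^{24\kappa n-0.1h}\le Ne^{-n/50}$. A union bound over $t\le T$ gives (E1).

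(E2) All levels in $P_0$ are at most $0.6h$, except with probability $Ne^{-0.02h}$. Now apply (E1) with $t=0$.

(E3) A uniformly random point is a zero point with probability at least $1/8$, and the same holds for plain points. This settles the case $N>n^5$. Otherwise, by (F) and (E2), both types occur among the first $w\lambda\ge\kappa n$ offspring with probability $1-2^{-\Omega(n)}$. Then $P_w$ is anchored by (B1).

(E4) Given its predecessors, each initial point is fast dust with a new part $y$ with probability at least $\frac12m^{-3}(B^*/m-N2^{-m})\ge2n^{-4}$. By (C), the claim fails with probability at most $e^{-n/4}$. ∎

Call iteration $s$ *quiet* if $P_s$ contains at least $N/8$ low individuals and every ground value of $R_s$ occurs in $P_{s+1}$. The next lemma is the core of the argument. It says that the population runs out of room within $w$ iterations, whatever its size.

**Lemma 9.** *Condition on the run up to $P_t$. Suppose that at least one of the following holds:*

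- *$N\le n^5$;*
- *$P_t$ has at least $N/n^4$ distinct fast dust values;*
- *$P_t$ has at least $N/8$ distinct ground values.*

*Then the iterations $t,\dots,t+w-1$ are all quiet with probability at most $e^{-c_0n}$, where $c_0>0$ is an absolute constant independent of $c$.*

*Proof.* Call a ground value *known* if it occurs in $P_t$ or has been generated since. If all $w$ iterations are quiet, then all known values occur in $P_{t+w}$, so there are at most $N$ of them. We show that this is unlikely. We expose the offspring one at a time, and stop when a requirement for quietness is violated or more than $N$ values are known.

*Case 1: $N<m/8$.* At least $m/8$ of the $m/4$ plain values are unknown. Each can be obtained from any low parent by a single bit flip. An offspring therefore has an unknown ground value with probability at least
$$p=\frac18\cdot\frac{m}{8en}\ge\frac1{256e}.$$
We have $w\lambda p=\Omega(nN)$, which exceeds $2(N+1)$. So (C) gives the claim.

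*Case 2: $m/8\le N\le n^5$.* There are $m^6$ ordered $7$-tuples of positions in $y$ with a prescribed XOR. At most $21m^5$ of them have a repeated entry. So any low parent yields at least $B(m^6-21m^5)/7!$ distinct dust values by flipping seven bits of $y$. At most $n^5$ of these values are known. An offspring therefore has an unknown ground value with probability at least
$$p=\frac18\cdot\frac{Bm^6}{2\cdot7!}\cdot\frac1{en^7}\ge\frac{B}{10^9\,n}.$$
Now $w\lambda p\ge4N\ge2(N+1)$. By (C), the probability in question is at most $e^{-N/2}\le e^{-n/64}$.

*Case 3: $N>n^5$.* Fix one kind of dust. Let $\beta=B$ if it is slow and $\beta=B^*$ if it is fast. Suppose an iteration starts with at least $a$ values of this kind, where $n\le a\le N$. We claim that, unless we stop earlier, at least $2a$ such values are known after
$$\Big\lceil\frac{175nN}{\beta\lambda}\Big\rceil\le\Big(\frac{175n}{\beta}+1\Big)\frac N\lambda\tag{2}$$
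iterations, except with probability $e^{-n/4}$.

Let $S$ consist of the parts $y$ belonging to $a$ of these values. Let $S'\supseteq S$ also contain the parts $y$ of all dust of this kind generated since. Assume $|S'|<2a$.

For $d\in[1..\beta-1]$, consider the $m/2$ disjoint pairs of positions $\{i,i\oplus d\}$. Flipping such a pair changes the syndrome by XOR with $d$. Since $\beta$ is a power of two, this maps dust of our kind to dust of the same kind. For fixed $d$, these flips turn $\{0,1\}^m$ into a disjoint union of hypercubes of dimension $m/2$.

By the edge-isoperimetric inequality [Har64], any $s$ vertices of a hypercube span at most $\frac s2\log_2s$ edges. The same bound follows for a disjoint union of hypercubes. As $\log_2(2N)\le m/8$, at most
$$|S'|\log_2|S'|\le am/4$$
of the $am/2$ combinations of a member of $S$ and a pair lead into $S'$. Summing over $d$, at least $(\beta-1)am/4\ge\beta an/32$ combinations lead out of $S'$.

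Each member of $S$ is still represented in the population by dust of our kind. So each combination occurs with probability at least $1/(eNn^2)$, and an offspring enlarges $S'$ with probability at least $\beta a/(32enN)$. Since $175\ge64e$, the claim follows from (C).

If $P_t$ has at least $N/n^4$ fast dust values, then $5\ell$ doublings give more than $N$ values, because $m^5>n^4$. By (2) and $B^*\ge B\ell$, they take at most $(875n/B+5\ell)N/\lambda\le w$ iterations.

If $P_t$ has at least $N/8$ ground values, then at least $N/32$ of them are dust values of one kind. Six doublings suffice, and they take at most $(1050n/B+6)N/\lambda\le w$ iterations.

A union bound over the $O(\log n)$ doublings completes the proof. ∎

*Proof of Theorem 7.* By Lemmas 8 and 9 and a union bound, with probability $1-2^{-\Omega(n)}$ we have (E1)–(E4) and also the following.

**(E5)** For every $t\le T$ at which the hypothesis of Lemma 9 holds, one of the iterations $t,\dots,t+w-1$ is not quiet.

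Assume these events. Suppose that the first target appears in $R_\tau$ with $\tau<T$. By (E2), $\tau\ge2w$. By (E3) and (B1), $R_t$ is anchored for $t_0\le t<\tau$.

We first show by induction that, for $t<\tau$, all bottom points of $R_t$ have level at most $0.8h$. For $t<2w$ this follows from (E2). For larger $t$, (B2) and the induction hypothesis leave two possibilities. If $P_t$ contains a ladder point of level at most $0.8h$, we are done. Otherwise $P_t$ contains no ladder point. Then all its members are low, and (E1) bounds all levels in $R_t$ by $0.8h$.

By (E4) and (E5), one of the iterations $t_0,\dots,t_0+w-1$ is not quiet. All individuals in these iterations are low, so this iteration loses a ground value. Let $s\ge t_0$ be the last iteration before $\tau$ that loses a ground value.

By (B3), $P_{s+1}$ has at least $N/8$ ground values and no level above $0.8h$. By (E1), $\tau\ge s+1+2w$. The iterations $s+1,\dots,s+w$ thus lose no ground value. They keep at least $N/8$ ground points, which are low, so they are all quiet. This contradicts (E5). ∎

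The following criterion makes Property $\mathcal B$ easy to check. Bottom and upper points always refer to $R_t$.

**Lemma 10.** *Let a survival selection remove individuals from a target-free $R_t$ one at a time. Suppose that whenever it removes the last copy $x$ of a value from the current multiset $S$, the following hold.*

- **(a)** *$g(x)$ is neither the smallest nor the largest value of $S$.*
- **(b)** *If $R_t$ is anchored and $x$ is not an upper point, then $S$ contains no upper point and no value occurs more than four times in $S$.*

*Then the selection has Property $\mathcal B$.*

*Proof.* Condition (a) gives (B1). Condition (b), applied to the last bottom point, gives (B2).

For (B3), consider the last removal that eliminates a ground value. At least $N$ individuals remain after it. By (b), none of them is an upper point and at most four are bottom points. They have at least $N/4-1$ ground values by (b), and at least two by (a). All these values survive, and $\max\{2,N/4-1\}\ge N/8$. ∎

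## 4 Lower Bounds for Popular MOEAs

Each algorithm below is Algorithm 1 with the stated survival selection. Since all points are Pareto optimal, $R_t$ always forms a single non-dominated front. We describe the selections for this situation only.

### 4.1 NSGA-II

The NSGA-II has $\lambda=N$. It sorts $R_t$ once for each objective, ordering ties arbitrarily. The first and last members of each list have infinite *crowding distance*. For any other individual, each list contributes the difference between the objective values of its two neighbors, divided by the range of that objective.

An individual of smallest crowding distance is removed until $N$ remain. The *original* NSGA-II [DPAM02] computes the distances once. The variant with *current crowding distance* [KD06, ZD25] updates them after each removal.

As observed in [ZD23], only the first and last copies of an objective vector in the two lists can have positive crowding distance. These are at most four individuals.

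**Lemma 11.** *For $N\ge4$, both variants have Property $\mathcal B$.*

*Proof.* We check Lemma 10. Each extreme value has a copy with infinite distance. At most four individuals have infinite distance, and $|S|\ge5$ at each removal. This gives (a).

Let $R_t$ be anchored, with largest value $\Delta$. Let $S_0$ be the multiset for which the distances were computed, which is $R_t$ or $S$ depending on the variant. By induction over the removals, $S_0$ contains a bottom point if it contains an upper point. Call an individual *strong* if its crowding distance is at least $1/(2\Delta)$.

All neighbors of an upper point have values in $[0,\rho]$. Its distance is thus at most $2\rho/\Delta$, and it is not strong. Every other value in $S_0$ has a strong copy: either the value is extreme, or the next larger value is at least $1-\rho$ away.

Suppose the last copy $x$ of such a value is removed. In the current variant, $x$ itself is strong. In the original variant, a strong individual is removed no later than $x$. In both cases all members of $S$ are strong, which gives (b). ∎

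Theorem 7 now yields the lower bound.

**Theorem 12.** *For every $N\ge4$, the NSGA-II with original or current crowding distance, uniform parent selection, bit-wise mutation, and no crossover fails on $\mathrm{DF}_\varepsilon$.*

### 4.2 NSGA-III

We use the NSGA-III as specified in [LZZD25, Algorithms 4–6]. It has $\lambda=N$ and $N_r$ reference points $(s,1-s)$ with $s\in\{0,\frac1{N_r-1},\dots,1\}$. We allow any $2\le N_r\le N$.

Each objective is normalized affinely, so that its smallest observed value becomes $0$ and a nadir estimate becomes $1$. The nadir estimates are the axis intercepts of the line through two extreme objective vectors. If these intercepts are undefined, fall below a threshold, or exceed the largest observed values, the maxima over $R_t$ are used instead.

Each individual is associated with the nearest ray through a reference point. The selection repeatedly takes a reference point with the fewest selected individuals, among those that still have candidates, and selects its closest remaining candidate.

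We do not use Property $\mathcal B$ for this selection, because the copies of a single value already displace the ladder.

**Lemma 13.** *For $2\le N_r\le N\le 2^{n/40}$, the NSGA-III satisfies (B1). Before the first target is evaluated, if $R_t$ is anchored and a ladder point survives, then all zero points of $R_t$ survive.*

*Proof.* Any two distinct objective vectors span the line $f_1+f_2=n\varepsilon$. Its intercept $n\varepsilon$ exceeds every observed value of $f_1$, so the maxima over $R_t$ are used. By induction, (B1) held in the earlier iterations, so the smallest observed objective values also occur in $R_t$.

If $R_t$ has only one value, there is nothing to prove. Otherwise $x$ is normalized to $(a,1-a)$, where
$$a=\frac{g(x)-\min g(R_t)}{\max g(R_t)-\min g(R_t)}.$$
The two extreme values are mapped exactly onto the reference points $(0,1)$ and $(1,0)$. As $N\ge N_r$, every reference point with a candidate receives its closest one. This proves (B1).

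The distance of $(a,1-a)$ from the ray through $(s,1-s)$ is at least $|a-s|$, with equality for $s=0$. In an anchored $R_t$, ladder points have $0<a\le\rho<1/(2N_r)$. They are thus associated with $(0,1)$, and every zero point is selected before them. ∎

**Theorem 14.** *For all $N\ge4$ and $2\le N_r\le N$, the NSGA-III specified above, with uniform parent selection, bit-wise mutation, and no crossover, fails on $\mathrm{DF}_\varepsilon$.*

*Proof.* Suppose $P_s$ contains $a\ge1$ zero points. Mutation copies its parent with probability at least $1/4$. So the number of zero points in $Q_s$ stochastically dominates $X\sim\mathrm{Bin}(N,a/(4N))$. By the Cauchy–Schwarz inequality,
$$E\Big[\frac X{a+X}\Big]\ge\frac{E[X]^2}{E[X(a+X)]}\ge\frac{a/4}{a+1+a/4}\ge\frac19 .$$
Equivalently, $E[1/(a+X)]\le\frac89\cdot\frac1a$.

Let $P_t$ contain a zero point, and let $A_t$ be the event that all zero points survive in each of the iterations $t,\dots,t+w-1$. On $A_t$, let $a'\le N$ be the number of zero points in $P_{t+w}$. Iterating the estimate gives $E[\mathbf 1_{A_t}/a']\le(8/9)^w$. Hence $\Pr[A_t]\le N(8/9)^{\kappa n}$.

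With probability $1-2^{-\Omega(n)}$, therefore, (E1)–(E3) hold and no such event $A_t$ with $t\le T$ occurs. Assume this, and suppose that the first target appears in $R_\tau$ with $\tau<T$.

Let $t\le\tau$ be maximal such that all members of $P_t$ are low. By (E2), $t\ge2w$, so $P_t$ is anchored by (E3) and (B1). By (E1), $\tau\ge t+2w$. Each of $P_{t+1},\dots,P_{t+w}$ thus contains a point that is neither low nor a target, hence a ladder point. By Lemma 13, $A_t$ occurs, a contradiction. ∎

### 4.3 SMS-EMOA

The SMS-EMOA has $\lambda=1$. The hypervolume of a population is the area of the union of the rectangles spanned by a reference point $r$ and its objective vectors. The algorithm removes an individual whose loss decreases this area least. As in [LZZD25], we assume $r_1,r_2\le-\varepsilon$.

**Lemma 15.** *For $N\ge4$ and $r_1,r_2\le-\varepsilon$, the SMS-EMOA has Property $\mathcal B$.*

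*Proof.* Duplicates contribute zero area, and all other individuals contribute positive area. So the last copy $x$ of a value is removed only if the values in $R_t$ are distinct, say $v_1<\dots<v_{N+1}$. Up to the factor $(\varepsilon/W)^2$, the contribution of $v_i$ is
$$(v_i-v_{i-1})(v_{i+1}-v_i),$$
where $v_0=r_1W/\varepsilon\le-W$ and $v_{N+2}=nW-r_2W/\varepsilon\ge2W$.

All values lie in $[0,W)$. Hence $v_1$ contributes more than $v_2$, and $v_{N+1}$ more than $v_N$. This is condition (a) of Lemma 10.

Let $R_t$ be anchored. A ladder point contributes at most $\rho W<1/4$, and a non-extreme ground point contributes at least $1-\rho$. So if $x$ is a ground point, there is no ladder point.

If $x$ is the bottom point, with value $v_i$, and an upper point exists, then
$$v_{i-1}-v_{i-2}\le\rho<v_{i+1}-v_i.$$
Thus $v_{i-1}$ contributes less than $v_i$, contradicting the removal of $x$. This proves (b). ∎

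Theorem 7 again applies.

**Theorem 16.** *For every $N\ge4$ and $r_1,r_2\le-\varepsilon$, the SMS-EMOA with uniform parent selection, bit-wise mutation, and no crossover fails on $\mathrm{DF}_\varepsilon$.*

### 4.4 SPEA2

For each individual, the SPEA2 lists its Euclidean distances in objective space to all other remaining individuals, in non-decreasing order. It removes an individual with lexicographically smallest list, and repeats this until $N$ remain. We allow any $1\le\lambda\le N$ and, as in Algorithm 1, start from $N$ random individuals.

**Lemma 17.** *For $N\ge4$, the SPEA2 has Property $\mathcal B$.*

*Proof.* Distances are proportional to differences of values. Duplicates have a distance of zero, so the last copy $x$ of a value is removed only if all values in $S$ are distinct.

Suppose the two nearest neighbors of an individual lie on the same side of it, at distances $a<b$. The nearer neighbor has the distances $a$ and $b-a$ in its own list. Its first entry is thus at most $a$, and its second entry is less than $b$. Its list is lexicographically smaller, so the individual is not removed.

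This protects the two extreme values, which is condition (a) of Lemma 10. If $R_t$ is anchored, it also protects the bottom point while an upper point remains, since the two nearest neighbors of the bottom point then have smaller values.

Finally, a ground point of positive value is at least $1-\rho$ away from all other values, while a ladder point is within $\rho$ of the zero point. So such a ground point is not removed while a ladder point remains. This proves (b). ∎

With Theorem 7 we obtain the last of the four bounds.

**Theorem 18.** *For all $N\ge4$ and $1\le\lambda\le N$, the SPEA2 with $N$ random initial individuals, uniform parent selection, bit-wise mutation, and no crossover fails on $\mathrm{DF}_\varepsilon$.*

### 4.5 The Role of the Large Front

For the NSGA-II, SMS-EMOA, and SPEA2, the ladder alone is harmless. They fail because of the additional Pareto optimal vectors.

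**Proposition 19.** *Change the value of all dust points to $0$. With $N=4n$, the algorithms of Theorems 12, 16, and 18 find an additive $\varepsilon$-approximation of the resulting function in $O(n^2)$ evaluations with probability $1-e^{-\Omega(n)}$.*

*Proof.* There are now at most $n$ values, and none is ever lost. Indeed, the SMS-EMOA and the SPEA2 remove duplicates first. In the NSGA-II, every value has a copy with positive crowding distance, and at most $4n$ individuals have positive distance.

With probability $1-e^{-\Omega(n)}$, $P_0$ contains a non-target. Each iteration then decreases the quantity $d_t$ from the proof of Theorem 5, while it is positive, with probability at least $1-(1-\gamma/N)^\lambda\ge\gamma\lambda/(2N)$. By (C), $\lceil4nN/(\gamma\lambda)\rceil$ iterations suffice with probability $1-e^{-\Omega(n)}$. ∎

## 5 A Matching Lower Bound on LargeFront

On $\mathrm{LF}'_\varepsilon$, the population is full of distinct objective vectors from the start. This prevents a larger population from placing more copies near the ends of the front.

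We say that the NSGA-II *sorts ties consistently* if the copies of each objective vector appear in the same or in exactly reversed order in its two lists. Then precisely the first and the last copy have positive crowding distance (compare [BQ22, DQ23]).

**Lemma 20.** *Let $4\le N\le2^{\sqrt n}$. Run one of the algorithms of Theorems 12, 16, and 18 on $\mathrm{LF}'_\varepsilon$, where the NSGA-II sorts ties consistently. With probability $1-o(1)$, the members of $P_0$ have distinct objective vectors and satisfy $|x'|_0\ge\sqrt n$. In that case, no $P_t$ contains an objective vector more than twice.*

*Proof.* Except with probability $Ne^{-\Omega(n)}+N^22^{-n/2}$, all initial prefixes have at least $\sqrt n$ ones and $\sqrt n$ zeros, and all initial suffixes differ. This gives the first claim.

The SMS-EMOA and the SPEA2 remove duplicates first, so they keep $N$ distinct vectors forever.

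For the NSGA-II, suppose $P_t$ contains each vector at most twice. If $R_t$ contains $c_v$ copies of the vector $v$, then $\sum_v\min\{2,c_v\}\ge N$ of its members have positive crowding distance. Removing members of distance zero does not change which members these are. So both variants remove all other members, and $P_{t+1}$ again contains each vector at most twice. ∎

**Theorem 21.** *Under the assumptions of Lemma 20, the expected number of evaluations until the evaluated points form an additive $\varepsilon$-approximation of $\mathrm{LF}'_\varepsilon$ is $\Omega(Nn\log n)$.*

*Proof.* Condition on an initial population as in Lemma 20. Let $X$ be the minimum of $\lfloor\sqrt n/2\rfloor$ and the smallest $|x'|_0$ evaluated so far. Initially $X=\lfloor\sqrt n/2\rfloor$, and an approximation requires $X=0$.

Let $X=i\ge1$ and $d\in[1..i]$. A parent with $i+a$ zeros in its prefix, where $a\ge0$, lowers $X$ by $d$ with probability at most
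$$\binom{i+a}{a+d}n^{-(a+d)}\le\frac{((i+a)/n)^{a+d}}{(a+d)!}.$$
If $i+a\ge\sqrt n$, this is at most $\delta:=1/\lceil\sqrt n/2\rceil!$. If $i+a<\sqrt n$, it is at most $\frac in\,n^{-(a+d-1)/2}$, using $i+a\le(a+1)i$.

In the second case, all parents with the same $a$ share one objective vector. By Lemma 20, such a parent is chosen with probability at most $2/N$. Summing over $a$, the next offspring lowers $X$ by $d$ with probability at most $\frac{4i}{nN}n^{-(d-1)/2}+\delta$.

Use the harmonic number $H_X$ as potential. We have $H_i-H_{i-d}\le d/(i-d+1)\le d^2/i$. The expected decrease per evaluation is therefore at most
$$\frac4{nN}\sum_{d\ge1}d^2n^{-(d-1)/2}+n\delta=O\Big(\frac1{nN}\Big),$$
because $\delta=2^{-\Omega(\sqrt n\log n)}$ and $N\le2^{\sqrt n}$. The initial potential is $\Omega(\log n)$, so additive drift gives the claim. ∎

For these settings, and for population sizes above the thresholds in [LZZD25], their Theorems 9, 14, and 16 are thus asymptotically tight. Doerr and Qu [DQ23] proved a lower bound of the same order for the NSGA-II on ONEMINMAX.

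## 6 Conclusion and Discussion

The advantage proved in [LZZD25] does not extend to all problems with exponentially large fronts, even if every search point is Pareto optimal and the front lies on a line. On DUSTYFRONT, the GSEMO is efficient, and the four mutation-based popular MOEAs need exponential time for every population size $N\ge4$. A general positive theorem will therefore need an assumption beyond the size and shape of the front. One candidate is that every useful intermediate step is visible at the resolution the population can maintain.

DUSTYFRONT is a constructed example, and we do not claim that it is typical. Our constants are very large, as is the degree of our polynomial bound on the expected runtime of the GSEMO. The proofs do not cover crossover or other parent selections. They also do not cover the niching rule of [DJ14] in which further members of an occupied niche are chosen at random. It remains open whether a comparable separation holds with crossover, or on a natural combinatorial problem.

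## References

- [BNE07] N. Beume, B. Naujoks, M. Emmerich. SMS-EMOA: Multiobjective selection based on dominated hypervolume. *European Journal of Operational Research* 181, 2007.
- [BQ22] C. Bian, C. Qian. Better running time of the non-dominated sorting genetic algorithm II (NSGA-II) by using stochastic tournament selection. *PPSN 2022*.
- [DJ14] K. Deb, H. Jain. An evolutionary many-objective optimization algorithm using reference-point-based nondominated sorting approach, part I. *IEEE Transactions on Evolutionary Computation* 18, 2014.
- [DOS26] D.-C. Dang, A. Opris, D. Sudholt. SPEA2⁺: Improved density estimation in SPEA2 with provable runtime guarantees. arXiv:2606.12382.
- [DPAM02] K. Deb, A. Pratap, S. Agarwal, T. Meyarivan. A fast and elitist multiobjective genetic algorithm: NSGA-II. *IEEE Transactions on Evolutionary Computation* 6, 2002.
- [DQ23] B. Doerr, Z. Qu. From understanding the population dynamics of the NSGA-II to the first proven lower bounds. *AAAI 2023*.
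- [Gie03] O. Giel. Expected runtimes of a simple multi-objective evolutionary algorithm. *CEC 2003*.
- [Har64] L. H. Harper. Optimal assignments of numbers to vertices. *Journal of the Society for Industrial and Applied Mathematics* 12, 1964.
- [HN08] C. Horoba, F. Neumann. Benefits and drawbacks for the use of ε-dominance in evolutionary multi-objective optimization. *GECCO 2008*.
- [HN09] C. Horoba, F. Neumann. Additive approximations of Pareto-optimal sets by evolutionary multi-objective algorithms. *FOGA 2009*.
- [HY01] J. He, X. Yao. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence* 127, 2001.
- [KD06] S. Kukkonen, K. Deb. Improved pruning of non-dominated solutions based on crowding distance for bi-objective optimization problems. *CEC 2006*.
- [LTDZ02] M. Laumanns, L. Thiele, K. Deb, E. Zitzler. Combining convergence and diversity in evolutionary multiobjective optimization. *Evolutionary Computation* 10, 2002.
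- [LTZ04] M. Laumanns, L. Thiele, E. Zitzler. Running time analysis of multiobjective evolutionary algorithms on pseudo-Boolean functions. *IEEE Transactions on Evolutionary Computation* 8, 2004.
- [LZZD25] M. Li, Q. Zhang, W. Zheng, B. Doerr. Why popular MOEAs are popular: Proven advantages in approximating the Pareto front. *NeurIPS 2025*.
- [Opr26] A. Opris. Provable speedups from dynamic population sizes in evolutionary algorithms for multiobjective optimization. arXiv:2607.23800.
- [TZD27a] J. Tu, W. Zheng, B. Doerr. The NSGA-II struggles to approximate Pareto fronts beyond two objectives. arXiv:2612.46421.
- [WD24] S. Wietheger, B. Doerr. Near-tight runtime guarantees for many-objective evolutionary algorithms. *PPSN 2024*.
- [Wit06] C. Witt. Runtime analysis of the (μ+1) EA on simple pseudo-Boolean functions. *Evolutionary Computation* 14, 2006.
- [ZD23] W. Zheng, B. Doerr. Mathematical runtime analysis for the non-dominated sorting genetic algorithm II (NSGA-II). *Artificial Intelligence* 325, 2023.
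- [ZD24] W. Zheng, B. Doerr. Runtime analysis for the NSGA-II: Proving, quantifying, and explaining the inefficiency for many objectives. *IEEE Transactions on Evolutionary Computation* 28, 2024.
- [ZD25] W. Zheng, B. Doerr. Approximation guarantees for the non-dominated sorting genetic algorithm II (NSGA-II). *IEEE Transactions on Evolutionary Computation* 29, 2025.
- [ZLT01] E. Zitzler, M. Laumanns, L. Thiele. SPEA2: Improving the strength Pareto evolutionary algorithm. TIK Report 103, 2001.
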